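# THE WORST CASE OF UNRESTRICTED CYCLIC TRANSFERS FOR EUCLIDEAN VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

This paper determines, up to a constant factor, the worst-case ratio of the full cyclic transfer neighborhood for single-depot Euclidean vehicle routing with $m$ vehicles, unit demands and arbitrary capacity. Thompson and Psaraftis showed that the ratio is $m$ when each route passes on $k$ demands, using an instance that depends on $k$ and can be improved once $k+1$ demands may move. We remove the restriction on transfer size. For every $m\ge2$ we construct a planar unit-demand solution that costs $\Omega(m)$ times the optimum and that no cyclic transfer improves, however many demands and routes it involves. We also prove an upper bound of $m/2+1$ for unit demands, which is tight to within an additive 1 for transfers between two routes. For weighted demands and $m\ge3$, the ratio of the full neighborhood is exactly $m$.

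---

Local search for vehicle routing must improve the assignment of demands to vehicles as well as the order of stops. Cyclic transfers (Thompson 1988, Thompson and Orlin 1989) do this by passing demands around a cycle of routes. They have become a standard example of a very large-scale neighborhood (Ahuja et al. 2002).

Thompson and Psaraftis (1993, Theorem 2) proved that, for each $k$, cyclic $k$-transfers have worst-case ratio $m$ for the Euclidean vehicle routing problem (VRP) with $m$ vehicles. Their instance gives each vehicle $k+1$ distant demands and capacity $m(k+1)$. The search fails there because a transfer is too small to remove a distant group. The example therefore says nothing about transfers of a $1/m$ fraction of a load or more. In particular, it leaves open whether the full cyclic transfer neighborhood has a constant ratio for unit demands. We know of no later work on this question.

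We show here that the ratio remains linear in $m$. A single planar unit-demand instance defeats all transfer sizes and all cycle lengths at once, even though every changed route is resequenced optimally. Large transfers do help, but only by a constant factor.

Section 1 defines the neighborhood. Section 2 states the worst-case results, proves the two short ones, and compares them with earlier bounds. Section 3 studies transfers among routes with continuously distributed demand. Section 4 converts these routes into VRP instances and completes the proofs.

## 1. CYCLIC TRANSFERS

An instance has one depot, $m\ge2$ identical vehicles of capacity $Q$, and finitely many demands. Demands have unit weight, and $Q$ is an integer, unless we say otherwise. A solution partitions the demands into routes $I^1,\dots,I^m$, each of weight at most $Q$. Let $f(I)$ be the length of a shortest tour through the depot and $I$. By the triangle inequality, $f$ is monotone under inclusion. A solution costs $\sum_i f(I^i)$, and OPT is the least such cost.

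A *$b$-cyclic transfer* selects $b\ge2$ distinct routes, which we renumber $1,\dots,b$, and arbitrary subsets $S_j\subseteq I^j$, possibly empty. It moves each $S_j$ to route $j+1$, with indices taken modulo $b$. It is *feasible* if it respects the capacities, and its *cost* is the change in $\sum_i f(I^i)$. A solution is *cyclic transfer optimal* (CT-opt) if no feasible transfer has negative cost. Such a solution is cyclic $k$-transfer optimal for every $k$, with or without dummy demands.

If every vehicle is full, all the sets $S_j$ of a feasible transfer have the same weight $s$. Moving their complements in the opposite direction produces the same partition. In this case we may therefore assume $s\le Q/2$.

## 2. WORST-CASE ANALYSIS

Let $R_{wc}$ be the supremum of the ratio of the cost of a CT-opt solution to OPT, over instances in the Euclidean plane with $m$ vehicles and any capacity. Our main result is the following.

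**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $m\ge2$ there are a capacity $Q$, a planar Euclidean instance with $mQ$ unit demands at distinct points, and a solution of cost at least $c\,m\,\mathrm{OPT}$, such that every feasible cyclic transfer that changes the partition has strictly positive cost.*

The proof occupies Sections 3 and 4. The next bound shows that $R_{wc}=\Theta(m)$ for unit demands, and that the exact value $m$ cannot persist when $m\ge3$.

**Theorem 2.** *For unit demands in any metric, a solution that no feasible 2-cyclic transfer improves costs at most $(m/2+1)\,\mathrm{OPT}$.*

**Proof.** We apply the tour partitioning argument of Haimovich and Rinnooy Kan (1985) to pairs of routes. Let $d(v)$ be the distance from demand $v$ to the depot, and put $r_i=(2/Q)\sum_{v\in I^i}d(v)$. Every route of an optimal solution has at most $Q$ demands, and has length at least $2d(v)$ for each of them. Hence $\sum_i r_i\le\mathrm{OPT}$.

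Fill routes $i$ and $j$ to capacity with dummy demands at the depot. Concatenating and shortcutting the optimal routes gives a cycle $v_1,\dots,v_{2Q}$ through these demands, of length at most OPT. Cut it after $v_p$ and after $v_{p+Q}$, and join the four ends to the depot. This adds at most $2d(v_p)+2d(v_{p+Q})$, and the two resulting routes are reachable by a 2-cyclic transfer. Averaging over $p$ gives
$$f(I^i)+f(I^j)\le \mathrm{OPT}+r_i+r_j .$$
Sum over all pairs and divide by $m-1$. ∎

For transfers between two routes, this bound is nearly exact. We prove this together with Theorem 1.

**Theorem 3.** *For every $m\ge2$, the worst-case ratio of 2-cyclic transfers of unrestricted size, over planar Euclidean unit-demand instances of any capacity, lies between $m/2$ and $m/2+1$.*

Weighted demands are much easier, because weights alone can block transfers.

**Theorem 4.** *For unsplittable weighted demands and $m\ge3$, $R_{wc}=m$.*

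**Proof.** Each optimally sequenced route costs at most OPT, so $R_{wc}\le m$ (Thompson 1988).

Consider the affine space of $m\times m$ matrices with all row and column sums equal to 1. Take an equation stating that a nonempty proper subset of one row has the same sum as a subset of a second row. We can change its left side alone, by shifting weight across that subset within the first row and compensating in a third row. Thus each such equation defines a proper affine subspace, and some positive rational matrix violates them all.

Use its entries as weights, with $Q=1$. Put the first column at one point a unit distance from the depot, and all other demands at the depot. The columns form a solution of cost 2. The rows form a solution of cost $2m$ whose partition no feasible cyclic transfer changes. ∎

These ratios may be compared with those of edge exchange on a single route with $n$ stops. The ratio of 2-opt is $\sqrt{n/2}$ in general metrics (Hougardy, Zaiser and Zhong 2020). In the plane, $k$-opt has ratio $\Theta(\log n/\log\log n)$ for fixed $k$ (Brodowsky, Hougardy and Zhong 2023, improving on Chandra, Karloff and Tovey 1999). For cyclic transfers, by contrast, planar geometry improves the ratio in terms of $m$ by at most a constant factor. Guarantees for multi-exchange and other exponential neighborhoods are also known in machine scheduling (Schuurman and Vredeveld 2007, Brueggemann et al. 2011), but those problems have no routing costs.

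Our construction draws on three familiar ideas. These are recursive replacement of edges by parallel paths (Imase and Waxman 1991), the quadratic length cost of a small bend (as exploited by Jones 1990), and the contour counting of Peierls (1936).

## 3. TRANSFERS AMONG CONTINUOUS ROUTES

We want $m$ routes of length about 2 whose union has bounded length. Such routes overlap heavily, and a transfer can profit by letting one vehicle serve two routes where they coincide. We first suppress this profit by an artificial penalty $\eta$ per unit length. We then show that $\eta$ can be divided by 4 while the union grows by a factor of only $1+O(\sqrt\eta)$. These factors have a bounded product, so the penalty can be removed.

### 3.1. Layouts and Rigidity

A *layout* consists of $m$ simple closed polygons $A_1,\dots,A_m$ through the depot, each with some marked points called *spots*. We view their union as a plane graph $G$ with straight edges. Its vertices include the depot, the spots, the corners, and all points where polygons cross, touch, join or separate. We write $|\cdot|$ for length, counted with multiplicity for walks.

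Choose any $b\ge2$ of the polygons in any cyclic order, and renumber them $1,\dots,b$. A *service* consists of closed polygonal walks $T_1,\dots,T_b$ through the depot, together with a division of each $A_j$ into finitely many segments. Each segment is assigned to one passage of $T_j$ or $T_{j+1}$ along it.

A portion of a walk is *idle* if nothing is assigned to it, and *busy* otherwise. A busy portion is *double* if it serves two polygons. If $D$ is the total double length, the *$\eta$-slack* of the service is
$$\sum_{j=1}^b|T_j|-\sum_{j=1}^b|A_j|+\eta D=(\text{idle length})-(1-\eta)D. \tag{1}$$

A service is *splitting* if, for some $j$, both $T_j$ and $T_{j+1}$ visit the same spot of $A_j$. A layout is *$(\eta,\gamma)$-rigid* if every splitting service has $\eta$-slack at least $\gamma$.

### 3.2. Straightening Walks

From both ends of each edge of $G$, set aside an *end piece* comprising a fraction $\beta$ of the edge. Divide the middle part into $K$ equal *cells*. A statement holds *for all fine subdivisions* if it holds for all sufficiently small $\beta$ and then all sufficiently large $K$. The *zone* of width $w$ of a cell is the open rectangle extending a distance $w$ on either side of it. We write $\rho$ for the length of the cell under discussion.

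**Lemma 1.** *Fix a layout and $\varepsilon,\Lambda>0$. The following holds for all fine subdivisions. Let $T_1,\dots,T_b$ be closed polygonal walks through the depot, of total length at most $\Lambda$. Then there is a width $w$, no smaller than any cell length, for which the zones are disjoint and each meets $G$ only in its own cell. Moreover, the cells can be classed as regular or irregular, the latter having total length at most $\varepsilon$, and there are closed polygonal walks $\tilde T_j$ with these properties.*

1. *In the zone of a regular cell, $T_j$ consists of arcs with ends on the two sides perpendicular to the cell. If $n_j$ of them join opposite sides, $\tilde T_j$ traverses the cell at least $n_j$ times. If $T_j$ meets the zone, then $n_j\ge1$.*
2. *$\tilde T_j$ traverses at least twice each irregular cell whose zone $T_j$ meets, and each end piece adjacent to a cell whose zone $T_j$ meets.*
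3. *$\tilde T_j$ visits every vertex of $G$ that $T_j$ visits.*
4. *$|\tilde T_j|\le |T_j|-\sum_{\text{regular cells}}\big(|T_j\cap\text{zone}|-n_j\rho\big)+\varepsilon\le|T_j|+\varepsilon$.*

**Proof.** Take $\beta$ so small that the end pieces have total length at most $\varepsilon/6$. Choose $w_1$ so that the closed $w_1$-neighborhoods of the middle parts are disjoint, and none contains a vertex or meets another edge. Choose $w_0$ with $\ln(w_1/w_0)>30\Lambda/\varepsilon$, and take $K$ so large that every cell is shorter than $w_0$.

Let $\nu(w)$ be the number of times the walks are at distance exactly $w$ from the union of the middle parts. Distance is 1-Lipschitz, so $\int\nu(w)\,dw\le\Lambda$. Hence some $w\in[w_0,w_1]$ has $w\nu(w)\le\varepsilon/30$. The walks have at most $\nu=\nu(w)$ maximal arcs in the open $w$-neighborhoods.

Along each such arc, record the successive cell endpoints whose perpendiculars it meets, omitting immediate repetitions. If it meets none, record a nearest cell endpoint. Replace the arc by the polygonal path from its initial point, through the recorded points, to its terminal point. The first and last links each have length at most $2w$. Every other link is a cell, and corresponds to one crossing of that cell's zone.

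Call a cell irregular if its closed zone contains an end of one of these arcs, or if some arc meets its zone without crossing it. An arc projects onto an interval, so it makes at most $4+2$ cells irregular. Irregular cells thus have total length at most $6\nu w\le\varepsilon/5$.

Whenever an arc meets a zone, its replacement visits an end of that cell. We can therefore add out-and-back detours along irregular cells, and then along end pieces, to obtain property 2. The first and last links and the detours add at most $4\nu w+2\varepsilon/5+\varepsilon/3\le\varepsilon$ to each walk, which gives property 4. Properties 1 and 3 hold by construction. ∎

As a first consequence, rigidity passes to dense finite sets.

**Lemma 2.** *For a $(0,\gamma)$-rigid layout with $\gamma>0$, there is $\zeta>0$ with the following property. Take $b\ge2$ polygons in cyclic order and closed polygonal walks $T_j$ through the depot. Suppose every point of each $A_j$ is within $\zeta$ of $T_j\cup T_{j+1}$, and some spot of some $A_j$ is within $\zeta$ of both $T_j$ and $T_{j+1}$. Then $\sum_j|T_j|\ge\sum_j|A_j|+\gamma/2$.*

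**Proof.** Fix a subdivision as in Lemma 1, with $\varepsilon=\gamma/(4m)$ and $\Lambda=\sum_{i\le m}|A_i|+\gamma$. Let $\zeta$ be less than $\gamma/16$ and less than half of every cell length.

Suppose the inequality fails. Extend the two walks to the spot, at total cost at most $4\zeta$, and apply Lemma 1. For each cell of $A_j$, one of $T_j,T_{j+1}$ passes within $\zeta$ of its midpoint and so meets its zone. By properties 1–3, the new walks admit a splitting service. Its 0-slack is less than $\gamma/2+4\zeta+m\varepsilon<\gamma$, a contradiction. ∎

### 3.3. Patterns

We next build a bundle of nearly horizontal paths on which $u$ vehicles serving $u+1$ paths pay at least as much as $u+1$ vehicles traveling straight. The *reduced length* of a walk counts its idle portions at their true length, and its busy portions at their horizontal length.

A *$\theta$-pattern* consists of the graphs of $m$ continuous functions on an integer interval $[0,N]$. Each function vanishes at $0$ and $N$, is linear between consecutive integers, and has slopes in $[-\theta,\theta]$. We require two properties.

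**(a)** Any two graphs have different segments over at least half of the unit intervals.

**(b)** Take any $u+1\ge2$ of the graphs in any order, and number them $0,\dots,u$. Let $T_1,\dots,T_u$ be finite families of polygonal arcs in the strip $0\le x\le N$. Suppose each family contains an arc joining the two sides, and meets all but finitely many vertical lines of the strip an odd number of times. If the families together serve all $u+1$ graphs, with $T_j$ serving only graphs $j-1$ and $j$, then their total reduced length is at least $(u+1)N$.

The *weight* of the pattern is the length of the union of its graphs, divided by $N$.

**Lemma 3.** *There is an absolute constant $C$ such that, for every $m$ and every $0<\theta\le1/400$, some $\theta$-pattern has weight at most $C/\theta$.*

**Proof.** Put $p_0=16^{-120}$. Let $B$ be the least even integer exceeding $C_1/\theta$, where $C_1\ge24000$ is a large absolute constant. Let $W$ be the least positive multiple of 3 with $W^2\ge4B/p_0$.

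At each of $1,\dots,N-1$, give each function an independent uniform value in $\{\theta/W,2\theta/W,\dots,\theta\}$. The weight is at most $2W^2=O(1/\theta)$. By the law of large numbers, (a) holds with probability tending to 1 as $N\to\infty$. We prove the same for (b).

*Good boxes.* Fix an ordered choice of graphs $0,\dots,u$. Put $h=\lceil u/B\rceil$ and $j_l=\min\{lB,u\}$ for $0\le l\le h$. *Block* $l$ consists of graphs $j_{l-1},\dots,j_l$ and the families $T_j$ with $j_{l-1}<j\le j_l$. For $1\le l\le h$ and $1\le s\le N-3$, call the *box* $(l,s)$ *good* if the following hold over $[s,s+2]$:

- No two consecutive graphs of the block share a segment.
- If $l<h$, at least $B/3000$ consecutive pairs in the block stay at vertical distance at least $\theta/3$.

The first condition fails with probability at most $2B/W^2\le p_0/2$. For the second, consider $B/2$ disjoint consecutive pairs. Each, independently with probability $3^{-6}$, has its first graph in the lowest third and its second in the highest third at $s$, $s+1$ and $s+2$. By Chebyshev's inequality, the condition fails with probability at most $p_0/2$ if $C_1$ is large.

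Boxes with the same values of $l\bmod2$ and $s\bmod3$ depend on disjoint sets of random values. So any $r$ given boxes are all bad with probability at most $p_0^{r/6}$.

A *path* is a sequence of distinct boxes that starts in row $s=1$ and changes one coordinate by 1 at each step. There are at most $m4^M$ paths of $M$ boxes. Each has more than $M/20$ bad boxes with probability at most $2^Mp_0^{M/120}=8^{-M}$. The number of ordered choices of graphs does not depend on $N$. Thus, with probability tending to 1, for every ordered choice,
$$\text{every path of } M\ge N-3 \text{ boxes has at most } M/20 \text{ bad boxes.} \tag{2}$$
We show that (2) implies (b) when $N\ge13$.

*Crowded boxes.* The *waste* of $T_j$ over an interval is its reduced length there minus the length of the interval. Waste is nonnegative and additive. Suppose (b) fails, so that the total waste is less than $N$.

Let $n_j(x)$ count the crossings of $T_j$ with the vertical line at $x$. Then $\sum_j\int(n_j(x)-1)\,dx<N$. So there is $\xi\in(0,1)$ for which the lines $x_s=s+\xi$ satisfy
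$$\sum_j\sum_{s=1}^{N-3}\big(n_j(x_s)-1\big)<N .$$
We may choose $\xi$ so that these lines avoid the finitely many exceptional lines, breakpoints and isolated intersections of graphs.

Call $(l,s)$ *crowded* if some $T_j$ of block $l$ has $n_j(x_s)\ge3$. Fewer than $N/2$ boxes are crowded.

At $x_s$, give graph $j$ the sign $+$ if it is served by $T_{j+1}$, and the sign $-$ if it is served by $T_j$. Graph 0 is always $+$, and graph $u$ is always $-$. If graph $j-1$ is $+$ and graph $j$ is $-$, then $T_j$ serves both. Since crossing numbers are odd,
$$\text{consecutive signs } (+,-) \text{ at distinct points force } n_j(x_s)\ge3. \tag{3}$$

*The contour.* Give the grid point $(l,s)$ the sign of graph $j_l$ at $x_s$. Identify box $(l,s)$ with the unit square whose lower corners are $(l-1,s)$ and $(l,s)$. Across each grid edge with opposite signs at its ends, draw an arrow having $+$ on its left.

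Every square with four signed corners has as many entering as leaving arrows. No arrow crosses the left or right boundary, and the net number entering through the bottom is 1. Hence the arrows contain a path that enters row 1 from below and ends on entering row $N-3$.

Let this path have $M$ boxes and $U$ upward steps, including the first. Then $U\ge N-3$, and there are at most $U$ downward steps. By (3), each upward step enters a bad or crowded box, so
$$U\le M/20+N/2. \tag{4}$$

At most $4U$ boxes are entered or left vertically. Each other box $(l,s)$ of the path is crossed horizontally. Its two lower corners have one sign and its two upper corners the other, and in particular $l<h$.

Suppose such a box is good, and neither it nor $(l,s+1)$ is crowded. By (3), all graphs of the block have one sign at $x_s$ and the opposite sign at $x_{s+1}$. Each $T_j$ of the block crosses each of these two lines exactly once. Between them it therefore has an arc joining graph $j-1$ to graph $j$.

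For a pair at vertical distance at least $\theta/3$, this arc has idle length at least $\theta/(3\sqrt{1+\theta^2})\ge\theta/4$. So the block has idle length at least $B\theta/12000\ge2$ over $[x_s,x_{s+1}]$. Its $B$ families also serve its $B-1$ interior graphs there, with no double portions. Their total waste over this interval is thus at least $2+(B-1)-B=1$. Fewer than $N$ boxes can have this much waste.

Counting boxes with a vertical step, bad boxes, boxes at or just below a crowded box, and the remaining boxes gives
$$M\le4U+M/20+N+N .$$
With (4), this yields $M\le16N/3$, and then $N-3\le U\le23N/30$. This is false for $N\ge13$. ∎

### 3.4. Lowering the Penalty

To *refine* a layout with a pattern at *density* $\eta\le1$, first subdivide it into cells. In each cell, place a similar copy of the pattern on a subsegment of length $\eta\rho$. Each polygon $A_i$ that contains the cell now follows the $i$th graph in place of that subsegment. This multiplies $|G|$ by at most $1+\eta\cdot(\text{weight})$.

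**Lemma 4.** *Let a layout be $(\eta,\gamma)$-rigid, where $0<\eta\le1$. Let $\gamma'<\gamma$ and $\theta^2\le\eta'\le1$. For all fine subdivisions, refining it with a $\theta$-pattern at density $\eta$ gives an $(\eta',\gamma')$-rigid layout.*

**Proof.** Suppose the refined polygons $A'_j$ have a splitting service with $\eta'$-slack less than $\gamma'$. Its walks have total length at most $2\sum_{i\le m}|A_i|+\gamma$. Apply Lemma 1 to these walks and the original layout, with $2m\varepsilon<\gamma-\gamma'$. We construct a service of the original layout by the walks $\tilde T_j$.

The replacement of a cell lies in its zone, apart from its two ends. So if $A_j$ contains a cell, then $T_j$ or $T_{j+1}$ meets its zone. By property 2, all irregular cells and end pieces can be served without double portions.

Consider a regular cell, contained in $R$ of the $b$ polygons. View the walks as the nodes of a cycle in which $A_j$ links $T_j$ to $T_{j+1}$, and retain only the $R$ links present in this cell. Every retained link has an end with positive crossing number. A *tight chain* is a sequence of $u+1\ge2$ consecutive retained links whose end nodes have $n_j=0$ and whose $u$ interior nodes have $n_j=1$. Its two end nodes may coincide. Let $H$ be the number of tight chains.

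Cut the cycle at absent links and at nodes with $n_j=0$. A component with $u$ positive nodes has at most $u+1$ links. If it has at most $u$, assign its links to distinct adjacent positive nodes. Otherwise, any one chosen positive node can take both of its links while the others take one each. This requires a double traversal only if all these nodes have $n_j=1$, that is, only in a tight chain. So the cell can be served with double length $H\rho$.

Now examine the given service in this zone, taking the cell as horizontal. Let $\lambda$, $\lambda_0$ and $\lambda_{\rm red}$ be the total, idle and reduced lengths of the walks there. Let $\lambda'$ be the total length of the refined polygons there. Let $D'$ be the double length, and $D'_h$ its horizontal length.

Since $1-\eta'\le(1+\theta^2)^{-1/2}$, we have $(1-\eta')D'\le D'_h$. The busy horizontal length is $R\rho-D'_h$. Therefore
$$\lambda-\lambda'+\eta'D'=\lambda_0-(1-\eta')D'\ge\lambda_0-D'_h=\lambda_{\rm red}-R\rho .$$

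Each walk has reduced length at least $n_j\rho$ in the zone. A walk with $n_j=1$ crosses all but finitely many perpendiculars an odd number of times, by property 1. So (b) applies to each tight chain over the subsegment carrying the pattern. It shows that the $u$ walks of the chain have reduced length at least $(u+1)\eta\rho+u(1-\eta)\rho=u\rho+\eta\rho$. Different tight chains have disjoint interior nodes, and so
$$\lambda-\lambda'+\eta'D'\ \ge\ \rho\Big(\sum_j n_j-R+\eta H\Big). \tag{5}$$

Sum (5) over the regular cells and use property 4. Within irregular cells, the refined polygons exceed the original ones in total length by at most $m\varepsilon$. It follows that the $\eta$-slack of the new service exceeds the $\eta'$-slack of the given one by at most $2m\varepsilon$. It is therefore less than $\gamma$. The new service is splitting by property 3, a contradiction. ∎

If rigidity is required only for $b=2$, every tight chain has $u=1$. Lemmas 2 and 4 then remain valid for $b=2$, with (b) required only for $u=1$.

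## 4. THE WORST-CASE INSTANCES

Rigidity rules out transfers that divide the demands at a spot. We will choose the numbers of demands so that, in any other transfer, only one route can lose a stop. A direct calculation will rule out those transfers as well.

### 4.1. The Layout

Put $\theta_0=1/400$, and fix a rational $\delta$ with $0<\delta\le1/m$. The level-0 polygon $A_i$ is symmetric about the $x$-axis. Its upper half joins, in order,
$$(-2\delta,0),\quad\Big(-\delta,\ \tfrac12\theta_0\delta\big(1+\tfrac im\big)\Big),\quad(0,\theta_0\delta),\quad(1,\theta_0\delta),\quad\Big(1+\delta\big(1+\tfrac im\big),\ 0\Big).$$
The first point is the depot, the second is the *near spot*, and the last is the *far spot*. The *range* of $A_i$ is its projection on the $x$-axis. The ranges increase with $i$ and have length at most 3. The union $G_0$ has length $2+O(m\delta)$.

Choose $0<\gamma\le1$ so that the disk of radius $\gamma$ about each spot excludes the depot, misses the other polygons, and meets its own polygon in two radii. In a splitting service, the walks have length at least $4\gamma$ in one such disk, and at most $2\gamma$ of this is busy. By (1), the layout is $(1,\gamma)$-rigid.

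Put $\theta_t=2^{-t}\theta_0$ and $\eta_t=(\theta_t/\theta_0)^2$. Choose $L\ge1$ with
$$\theta_L\le\delta,\qquad \max\{\theta_L,\eta_L\}\le\gamma/(100m). \tag{6}$$

For $t=0,\dots,L-1$, obtain level $t+1$ by refining level $t$ at density $\eta_t$, using a $\theta_{t+1}$-pattern from Lemma 3. Treat the two halves symmetrically. The zones are disjoint from their mirror images, so the upper halves stay above the axis.

All inclinations are at most $\sum_t\theta_t\le2\theta_0$. Hence the final upper half of $A_i$ is the graph of a function $a_i$, and $|A_i|\le7$. The final union $G_L$ satisfies
$$|G_L|\le|G_0|\prod_{t\ge0}\Big(1+\frac{C\eta_t}{\theta_{t+1}}\Big)=|G_0|\prod_{t\ge0}\big(1+800C\,2^{-t}\big)=O(1), \tag{7}$$
with an absolute implied constant.

By Lemma 4, the subdivisions can be chosen so that level $L$ is $(\eta_L,\gamma/2)$-rigid. Double length is at most $7m$, so by (6) the final layout is $(0,\gamma/4)$-rigid.

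We impose one more condition on the subdivisions. Once level $t<L$ is built, choose $r_t>0$ so that the open $r_t$-neighborhoods of the abscissas of its corners have total length at most $\delta/L$. Let $E$ be the union of these neighborhoods over all $t<L$, so that $|E|\le\delta$. Take the subdivision of level $t$ so fine that, for all $i<j$,
$$a_i\ne a_j\ \text{ on a fraction at least }\eta_t/4\text{ of every interval of length at least }r_t\text{ in the range of }A_i. \tag{8}$$

This is possible by (a). Over each cell of the upper half of $A_i$, the two level-$(t+1)$ functions differ on a fraction at least $\eta_t/3$ of the abscissas. The end pieces and the two incomplete cells of an interval are negligible in a fine subdivision. Later refinements preserve these differences except at finitely many points, because they alter different edges within disjoint zones.

### 4.2. The Demand Sites

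We first separate the polygons near their corners. Let $\psi(x)$ be the distance from $x$ to the complement of $E$, and put
$$\tilde a_i(x)=a_i(x)\big(1+i\tau\psi(x)\big).$$
Take $\tau>0$ so small that $\tilde a_i-a_i$ is $\theta_L$-Lipschitz and less than $\zeta/2$. Here $\zeta$ is given by Lemma 2 for the $(0,\gamma/4)$-rigid final layout.

Let $i<j$, and let $x\in E$ be interior to the range of $A_i$. At most one value of $\tau$ gives $\tilde a_i(x)=\tilde a_j(x)$. By avoiding countably many values of $\tau$, we ensure that $\tilde a_i\ne\tilde a_j$ at almost every such $x$, and at every such $x$ that is the abscissa of a corner of a level below $L$. Then (8) also holds for $\tilde a_i$ and $\tilde a_j$.

Next take a small $\sigma>0$ of which the abscissas of the depot and spots are integer multiples. The multiples of $\sigma$ are called *columns*. For a column $z$ interior to the range of $A_i$, obtain $y_i(z)$ by rounding $\tilde a_i(z)$ up to the set $(\theta_L\sigma/m)(i+m\mathbb Z)$. At the two ends of the range, put $y_i=0$.

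The set $X_i$ of *sites* of route $i$ consists of the points $(z,\pm y_i(z))$. The upper site in column $-\delta$ now represents the near spot. Sites other than the depot and the two spots are *ordinary*.

Let $\ell_i$ be the length of the polygon through $X_i$ in its natural order. Let $\ell_i(x,x')$ be the length of its upper half between columns $x<x'$. Each of its edges differs in slope by at most $2\theta_L$ from the corresponding chord of $A_i$. Thus its slopes are at most $5\theta_0$ in absolute value, and
$$2\le f(X_i)\le\ell_i\le|A_i|+12\theta_L. \tag{9}$$

For small $\sigma$, every point of $A_i$ is within $\zeta$ of $X_i$, and each spot is within $\zeta$ of its site. Also $y_i(z)\ge\theta_0\sigma/2$ in every interior column. Indeed, $a_i$ is positive in the interior of its range, and keeps its level-0 slopes near both ends.

For $i<j$ and a column $z$ interior to the range of $A_i$, define
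$$\mu(z)=\min\{\theta_0\sigma,\ |y_i(z)-y_j(z)|\}.$$
The rounding gives $\mu(z)\ge\theta_L\sigma/m>0$. The next lemma bounds what route $i$ can save by a shortcut.

**Lemma 5.** *For all sufficiently small $\sigma$, all $i<j$, and all columns $x<x'$ in the range of $A_i$, the length $\ell_i(x,x')$ exceeds the distance from $(x,y_i(x))$ to $(x',y_i(x'))$ by at most $\frac14\sum_{x<z<x'}\mu(z)$.*

**Proof.** Put $\Delta=x'-x$. The excess is zero if $\Delta=\sigma$, so we may assume there are at least $\Delta/(2\sigma)$ intermediate columns. Let $t$ be the first level at which $A_i$ has a corner with abscissa in $(x,x')$. Put $t=L$ if there is no such level below $L$.

Over this interval, all directions of $a_i$ are within an angle $\sum_{s\ge t}\theta_s\le2\theta_t$ of one fixed direction. The edges through the sites are therefore within $4\theta_t$ of that direction. So the excess is at most
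$$(1-\cos4\theta_t)\,\ell_i(x,x')\le12\theta_t^2\Delta=12\theta_0^2\eta_t\Delta. \tag{10}$$

Choose $\Delta_0>0$, independent of $\sigma$, so that $|\tilde a_i-\tilde a_j|$ is bounded away from zero within distance $\Delta_0$ of each interior corner abscissa of $A_i$ of a level below $L$. There are three cases.

*Case 1.* ($t=L$) The sum in the lemma is at least $\theta_L\Delta/(8m)$, including its factor $\frac14$. By (6), this exceeds $12\theta_L^2\Delta$.

*Case 2.* ($t<L$ and $\Delta\le\Delta_0$) For small $\sigma$, every intermediate column has $\mu=\theta_0\sigma$. So $\frac14\sum\mu\ge\theta_0\Delta/8$, which exceeds (10).

*Case 3.* ($t<L$ and $\Delta>\Delta_0$) The open set $\{\tilde a_i\ne\tilde a_j\}$ has measure at least $\eta_t\Delta/4$ in $(x,x')$. This follows from (8) if $\Delta\ge r_t$, and from $(x,x')\subseteq E$ otherwise.

Inside this open set, fix a finite union of closed intervals that omits measure at most $\eta_L\Delta_0/16$. This choice is independent of $x$, $x'$ and $\sigma$. On it, $|\tilde a_i-\tilde a_j|$ is bounded away from zero. For small $\sigma$, at least $\eta_t\Delta/(8\sigma)$ intermediate columns therefore have $\mu=\theta_0\sigma$. So $\frac14\sum\mu\ge\theta_0\eta_t\Delta/32$, which exceeds (10) because $\theta_0<1/384$. ∎

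Fix such a $\sigma$.

### 4.3. Moving Sites Between Two Routes

For a set $S$ of ordinary sites of $X_i$, let $s(z)$ be the number of its sites in column $z$. Put $\mu(S)=\sum_z s(z)\mu(z)$.

**Lemma 6.** *If $i<j$ and $S$ is a set of ordinary sites of $X_i$, then*
$$f(X_i\setminus S)\ge\ell_i-\tfrac14\mu(S),\qquad f(X_j\cup S)\ge\ell_j+\tfrac12\mu(S).$$

**Proof.** Consider any tour of either set. Let $r=i$ for the first set and $r=j$ for the second. Give a nonvertical edge between columns $x<x'$ the *nominal length* $\ell_r(x,x')$. Its *shortfall* is its nominal length minus its true length. Reflecting its ends into the upper half-plane does not lengthen it, so we may do this when bounding shortfalls.

Each gap between adjacent columns in the range of $A_r$ is spanned by a positive even number of edges. For an interior column $z$, let $2+e(z)$ be the average of these numbers for its two gaps. Then $e(z)$ is a nonnegative integer, and the nominal lengths sum to at least $\ell_r+\sigma\sum_z e(z)$.

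Suppose column $z$ has $p(z)$ sites of the tour, and $v(z)$ vertical edges of total length $V(z)$. Let $q(z)$ edges pass over it without stopping. Counting the edges that span its two gaps gives
$$v(z)+e(z)=q(z)+p(z)-2. \tag{11}$$
The length of the tour is at least
$$\ell_r+\sum_z\big(\sigma e(z)+V(z)\big)-(\text{total shortfall}). \tag{12}$$
A vertical edge that crosses the axis has length at least $\theta_0\sigma$.

For $X_i\setminus S$, we have $p=2-s$, so $q=v+e+s$. By Lemma 5, the total shortfall is at most $\frac14\sum_z q(z)\mu(z)$. Every vertical edge crosses the axis, so $\sigma e+V\ge(e+v)\mu$. Now (12) gives the first inequality.

For $X_j\cup S$, we have $p=2+s$, so $v+e=q+s$. At most $s(z)$ vertical edges in column $z$ stay on one side of the axis, and each has length at least $\mu(z)$. Hence
$$\sigma e(z)+V(z)\ge\theta_0\sigma\,q(z)+\mu(z)s(z), \tag{13}$$
where the last term is zero if $s(z)=0$.

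It remains to bound the shortfalls. Put $\kappa=\sqrt{1+25\theta_0^2}-1\le\theta_0/4$. An edge passing over $g\ge1$ columns has shortfall at most $\kappa(g+1)\sigma\le\theta_0\sigma g$.

An edge between adjacent columns has shortfall at most $\kappa\sigma$. By convexity of $y\mapsto\sqrt{\sigma^2+y^2}$, its shortfall is also at most $5\theta_0$ times the sum of $|y_i(z)-y_j(z)|$ over its ends in $S$. It is thus at most the sum of $\mu(z)/4$ over those ends.

Each site is an end of two edges. So the total shortfall is at most $\theta_0\sigma\sum_z q(z)+\frac12\mu(S)$. The second inequality follows from (12) and (13). ∎

### 4.4. The Demands

Let route $i$ have $N_i$ ordinary sites. Place $d_i$ unit demands at each of them, where $d_1=1$ and $d_{i+1}=N_id_i+1$. Choose an integer $F>\max_i N_id_i$, and place $2iF$ demands at the far spot of route $i$.

Let $Q$ exceed twice the total number of demands placed so far. Fill each route to exactly $Q$ with demands at its near spot. These $m$ routes are our solution, and by (9) they cost at least $2m$.

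**Proof of Theorem 1.** Consider a feasible cyclic transfer that changes the partition. By Section 1, we may assume that each participating route passes on $s$ demands, where $0<s\le Q/2$.

*Case 1.* (Some route passes on part, but not all, of the demands at one of its spots.) The optimal tours of the new routes satisfy the hypotheses of Lemma 2. Their total length exceeds that of the participating polygons by at least $\gamma/8$. By (9) and (6), the transfer costs at least $\gamma/8-12m\theta_L>0$.

*Case 2.* (No spot is divided.) A near spot holds more than $Q/2$ demands, so none moves. For each participating route $i$, in the original numbering, it follows that
$$s\in[0,\,N_id_i]\ \cup\ [2iF,\ 2iF+N_id_i],$$
according as its far spot stays or moves. The intervals of the second kind are disjoint from one another and from $[0,F]$. At least two routes participate, so no far spot moves, and $s\le N_id_i$ for every participant.

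Let $i$ be the least participating index, and let $j>i$ be its successor in the cycle. Every participant other than $i$ has more than $s$ demands at each ordinary site, and so retains all its sites. Let $S\ne\emptyset$ be the set of sites from which route $i$ passes on a demand. The new route $i$ visits $X_i\setminus S$, and the new route $j$ visits $X_j\cup S$. By monotonicity, Lemma 6 and (9), the transfer costs at least $\mu(S)/4>0$.

We now bound OPT. Let $\Lambda_0$ be the length of a shortest closed walk covering $G_L$. The curves $y=\pm\tilde a_i(x)$ leave $G_L$ only over $E$, along arcs that have their ends on $G_L$ and total length $O(m\delta)$. There are $O(m/\sigma)$ sites, each within $\theta_L\sigma\le\delta\sigma$ of these curves. So detours of total length $O(m\delta)$ extend the walk to all sites.

One vehicle follows this walk and takes every demand outside the near spots. The near-spot demands fill the remaining capacity of the fleet, at a cost of at most $3\delta$ per vehicle. Hence
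$$\mathrm{OPT}\le\Lambda_0+O(m\delta), \tag{14}$$
with an absolute implied constant. Since $\Lambda_0\le2|G_L|$ and $m\delta\le1$, (7) gives $\mathrm{OPT}=O(1)$. The ratio is therefore $\Omega(m)$.

Finally, there are finitely many transfers, and their costs depend continuously on the demand locations. A small perturbation puts all demands at distinct points. It preserves the strict inequalities and changes the ratio arbitrarily little. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2. For the lower bound, we repeat the construction with rigidity required only for $b=2$.

We use a simpler pattern, with $N=2^{m+1}$. Allot one interval of length 2 to each vector in $\{-1,1\}^m$. On that interval, function $i$ goes linearly from 0 to $\pm\theta$ and back, with the sign given by the $i$th coordinate.

Any two graphs differ over exactly half of the unit intervals, so (a) holds. A single family that serves both, and has odd crossing numbers, must cross almost every vertical line over those intervals at least three times. Its horizontal length is thus at least $2N$, which is (b) for $u=1$.

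Take $L=1$, with any $\theta_1\le\theta_0/2$ small enough that $\theta_1$ and $\eta_1=(\theta_1/\theta_0)^2$ satisfy (6). Apart from (7), the arguments above use only $\theta_{t+1}\le\theta_t/2$ and $\eta_t=(\theta_t/\theta_0)^2$. They therefore give a solution of cost at least $2m$ that no 2-cyclic transfer improves.

Each of the two shared unit edges of $G_0$ has become a chain of thin rhombi with two end pieces. A closed walk of length at most $2\sqrt{1+\theta_1^2}$ covers such a chain. The rest of $G_1$ has length $O(m\delta)$. By (14), $\mathrm{OPT}\le4+O(m\delta)$. Letting $\delta\to0$ shows that the worst-case ratio is at least $m/2$. ∎

## 5. CONCLUSION

We have shown that the linear worst-case ratio of cyclic transfers does not depend on limiting the number of demands moved. For planar unit-demand instances of arbitrary capacity, the full neighborhood has a ratio between $cm$ and $m/2+1$. Transfers between two routes have a ratio between $m/2$ and $m/2+1$, so cycles of all lengths improve on them by at most a constant factor. With weighted demands and at least three vehicles, the ratio remains exactly $m$.

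The constant $c$ in our proof is very small, and the capacity is very large in terms of $m$. The exact leading constant for unit demands remains open, as does the ratio of the full neighborhood when the capacity is bounded by a polynomial in $m$.
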